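# On the Failure of the Length–Width Bound with Negations and a Technique for Almost Linear Formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every set of $(1/2+\epsilon)n$ of the $n$ variables of a formula can force either output value. If the formula is monotone, it computes an approximate majority and has size $\Omega(n^2)$. We show that with negations size $n^{1+o(1)}$ suffices, even if the formula must accept every input with at least $(1/2+\epsilon)n$ ones. Thus the length–width inequality behind Kannan's lower bounds fails for De Morgan formulae by essentially the largest possible margin.

As consequences we obtain almost linear formulae with asymptotically optimal algebraic immunity over every field. We show that the formula size of bit-fixing dispersers for dimension $d\le n/2$ is $n^{2+o(1)}/d$, and that of affine dispersers for dimension $n^{1-\gamma}$ is $n^{1+\Theta(\gamma)}$ for small $\gamma$. We do not determine the size of formulae that must also reject every input with few ones.

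## 1 Introduction

In Angluin's model of learning from queries [1], a learner makes progress by proposing the majority vote of the concepts that are still viable. Kannan [12] observed that membership queries can make this vote lopsided, so that an approximate majority is enough. He then studied how large a monotone formula for the vote must be. His technique gives a bound of $\Omega(n^2)$ for every monotone formula that is 0 on the bottom $cn$ levels of the cube and 1 on the top $cn$ levels. He asked whether it can be carried over to non-monotone formulae and to thresholds of size $o(n)$, and reported that the obvious extensions do not seem to work.

The technique is a probabilistic form of the length–width inequality of Moore and Shannon [16]. If at least $a$ variables must be fixed to make a monotone formula 1, and at least $b$ to make it 0, then the formula has at least $ab$ leaves. To ask whether this survives negation we must first choose how to state its hypothesis. For $a=b=k$ there are five natural conditions on a function $f$.

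- **(A)** $f$ is 0 on all inputs with fewer than $k$ ones, and 1 on all inputs with fewer than $k$ zeros.
- **(B)** For every set $I$ of fewer than $k$ variables and every value $v$, the variables outside $I$ can be set so that $f=v$ however $I$ is set.
- **(C)** Over every field, no nonzero multilinear polynomial of degree less than $k$ vanishes on $f^{-1}(0)$ or on $f^{-1}(1)$. That is, $f$ has *algebraic immunity* at least $k$ [8].
- **(D)** $f$ is non-constant on every affine subspace of $\mathbb F_2^n$ of codimension less than $k$.
- **(E)** $f$ cannot be made constant by fixing fewer than $k$ variables.

Each condition implies the next, and for monotone functions all five coincide. Condition (B) says that $f$ decodes a bit from errors whose possible locations are known to the sender [3]. The parameters in (D) and (E) are the parity kill number and the minimum certificate complexity [17].

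An AND of $k$ disjoint ORs of $k$ variables meets all five conditions with $k^2$ leaves. Parity meets (E), but it also needs $k^2$ leaves [13]. Moreover, every De Morgan formula of size $L$ has approximate degree $O(\sqrt L)$ [19]. One might therefore expect $k^2$ to be the truth throughout, and we know of no earlier subquadratic construction even for (E). Separations between certificate complexity and approximate degree, such as [2], concern the worst input and do not supply small formulae. Cohen and Tal [7] give formulae for optimal affine extractors, of polynomial but superquadratic size.

We show that the exponent for (B), (C), (D) and (E) is 1. We prove the following.

1. The product $ab$ can be replaced by $(a+b)\cdot 2^{O((\log\min(a,b))^{2/3})}$, by an explicit construction (Theorem 1).
2. There are formulae on $n$ variables, of size $n^{1+o(1)}$, that satisfy (B)–(E) and the second half of (A) with $k=(1/2-o(1))n$ (Theorem 2 and Corollary 2).
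3. For every $d\le n/2$, the least size of a formula that is non-constant on all subcubes of dimension $d$ is $n^{2+o(1)}/d$ (Theorem 3).
4. For every small constant $\gamma>0$, the least size of a formula that is non-constant on all affine subspaces of dimension $n^{1-\gamma}$ is $n^{1+\Theta(\gamma)}$ (Theorem 4).

Condition (A) is not settled here. Neither is the literal extension of Kannan's probabilistic lemma and hypothesis-size bound to formulae with negations. Our results do show that no lower bound of $n^{1+\Omega(1)}$ for (A) can rest only on (B)–(E) and one half of (A).

## 2 General Framework

### 2.1 The Model

A *formula* is a tree of AND and OR gates whose leaves are variables or negated variables. Its *size* $|F|$ is the number of leaves. Negating a formula does not change its size. Replacing each variable by a formula of size at most $s$ multiplies the size by at most $s$. The parity of $m$ variables has size $O(m^2)$, and every threshold function of $m$ variables has an explicit formula of size $m^{O(1)}$ [18]. We write $\log$ for the logarithm to base 2.

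A *$v$-certificate* is a partial assignment under which the formula is identically $v$. It *avoids* a set $I$ if it assigns no variable of $I$. We say that a formula has **type $(a,b)$** if

- **(T0)** for every set $I$ of fewer than $a$ variables it has a 0-certificate avoiding $I$, and
- **(T1)** it accepts every input with fewer than $b$ zeros.

Adding unused variables does not affect the type. By (T1), setting all variables outside $I$ to 1 gives a 1-certificate whenever $|I|<b$. Hence type $(k,k)$ implies (B).

A monotone formula of type $(a,b)$ has size at least $ab$. Indeed, its 1-certificates have at least $a$ variables and its 0-certificates at least $b$, so the length–width inequality applies.

**Lemma 1** *(A) $\Rightarrow$ (B) $\Rightarrow$ (C) $\Rightarrow$ (D) $\Rightarrow$ (E). For monotone functions, (E) $\Rightarrow$ (A).*

**Proof:** Given (A), setting all variables outside $I$ to $v$ proves (B).

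Assume (B), and let $Q$ be a nonzero multilinear polynomial of degree less than $k$. Let $I$ be the set of variables of a monomial of maximum degree. Set the other variables so as to force $f=v$. The coefficient of that monomial is unchanged, so $Q$ is nonzero at some point of the resulting subcube. This point lies in $f^{-1}(v)$, which proves (C).

The indicator of an affine subspace of codimension less than $k$ has degree less than $k$ over $\mathbb F_2$. If $f=v$ on the subspace, the indicator vanishes on $f^{-1}(1-v)$. So (C) implies (D), and (E) is a special case of (D).

Finally, for a monotone function the ones of an accepted input form a 1-certificate, and the zeros of a rejected input form a 0-certificate. ∎

### 2.2 Tail bounds

Suppose $m$ points are sampled uniformly, with or without replacement, from a universe in which a given set has density $p$. Let $X$ be the number that fall in the set. We use the standard bounds [11]

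$$\Pr(X\ge (p+\delta)m)\le e^{-2\delta^2m}, \tag{1}$$

$$\Pr(X\le pm/2)\le e^{-pm/8},\qquad \Pr(X\ge 2pm)\le e^{-pm/3}. \tag{2}$$

They also hold for a sum of $m$ independent Bernoulli trials of mean $p$.

### 2.3 Three results from the literature

The following facts are needed only in Section 5.

**Shrinkage** (Håstad [10], in the sharp form of Tal [20]). Leave each variable free with probability $p$ and otherwise set it uniformly at random, independently. If $f$ has a formula of size $L$, the expected minimum formula size of the restricted function is $O(p^2L+p\sqrt L)$.

**Monotone expanders** (Bourgain and Yehudayoff [6]). There are constants $D_0$ and $\alpha_0>0$ with the following property. For every $m$ there are $D_0$ strictly increasing partial maps $\psi_i$ from $[m]$ to $[m]$ such that $|\bigcup_i\psi_i(S)|\ge(1+\alpha_0)|S|$ whenever $|S|\le m/2$. (For bounded $m$ one can take all maps defined at a single point.)

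**Random cubics** (Ben-Eliezer, Hod and Lovett [4]). There are constants $c_1,c_2>0$ with the following property for all large $\kappa$. A uniformly random polynomial $E$ of degree at most 3 on $\mathbb F_2^\kappa$ has bias $|\mathbb E_x(-1)^{E(x)}|>2^{-c_1\kappa}$ with probability at most $2^{-c_2\kappa^3}$.

## 3 Constructing Small Formulae

We give three ways of improving the type of a formula. The first two are monotone, and each pays a factor $t$ in size to multiply one parameter by $t$. The third multiplies both parameters by $t$ and pays only a factor $3t$, plus the cost of some auxiliary formulae. We then arrange a recursion in which that extra cost never dominates.

### 3.1 Two Monotone Steps

A single variable has type $(1,1)$.

**Lemma 2** *Let $P$ have type $(a,b)$. The OR of $t$ copies of $P$ on disjoint variables has type $(a,tb)$, and their AND has type $(ta,b)$.*

**Proof:** Consider the OR. If $|I|<a$, every copy has a 0-certificate avoiding $I$, and we take their union. An input with fewer than $tb$ zeros gives some copy fewer than $b$ zeros.

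Consider the AND. If $|I|<ta$, some copy contains fewer than $a$ variables of $I$, and we use a 0-certificate of that copy. An input with fewer than $b$ zeros is accepted by every copy. ∎

### 3.2 A Step using Tournaments

We place a copy of $P$ at each vertex of a tournament and count only the vertices with many wins. Every tournament has many such vertices, which gives (T1). On the other hand, any small set of vertices can be made to lose almost all of its games, which gives (T0). Negation is needed because a win for one player is a loss for the other.

**Lemma 3** *There is an integer constant $c\ge2$ such that the following holds. If $P$ has type $(a,b)$, $Z$ has type $(a,a)$ and $t\ge2$, then there is a formula of type $(ta,tb)$ and size at most $3t|P|+t^c|Z|$.*

**Proof:** Take the complete graph on $3t$ vertices. Put a copy $P_j$ of $P$ on each vertex $j$ and a copy $Z_e$ of $Z$ on each edge $e$, all on disjoint variables. Direct $e$ from its smaller to its larger endpoint if $Z_e=1$, and the other way otherwise. Call a vertex *strong* if its out-degree is at least $t$, and let

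$$H=\bigvee_{j=1}^{3t}\big([\,j\text{ is strong}\,]\wedge P_j\big).$$

Being strong is a threshold function of $3t-1$ formulae, each of the form $Z_e$ or $\neg Z_e$. This gives the size bound.

We first prove (T1). Suppose that $u\ge1$ vertices are not strong. Counting the edges among them gives $\binom u2\le u(t-1)$, so $u\le 2t-1$. Hence on every input more than $t$ vertices are strong. If the input has fewer than $tb$ zeros, then fewer than $t$ of the copies $P_j$ receive $b$ or more zeros. So some strong vertex has $P_j=1$.

To prove (T0), let $|I|<ta$. Call a vertex or an edge *heavy* if its copy contains at least $a$ variables of $I$, and *light* otherwise. Let $J$ be the set of heavy vertices and $q$ the number of heavy edges. Then $|J|+q<t$. We choose certificates avoiding $I$ as follows.

- For each light vertex $j$, force $P_j=0$.
- For each light edge with exactly one endpoint in $J$, force it to point into $J$. This is possible because $Z$ has type $(a,a)$, so either value can be forced.

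These certificates use disjoint variables. Under their union, a vertex of $J$ has out-degree at most $|J|-1+q<t$, whatever the remaining variables are. Every vertex outside $J$ has $P_j=0$. So $H$ is identically 0. ∎

Note that $Z$ needs only type $(a,a)$. When $b$ is much larger than $a$, the tournament costs almost nothing by comparison with the copies of $P$.

### 3.3 An Almost Optimal Construction

We keep $b/a$ at a fixed large ratio and apply Lemma 3 for as long as cheap formulae $Z$ are available. One AND step then balances the type. The balanced formulae serve as the $Z$'s in the next round, which uses a larger ratio and runs for longer.

**Theorem 1** *For all integers $a,b\ge2$ there is an explicit formula of type $(a,b)$ and size at most*

$$(a+b)\cdot2^{O((\log\min(a,b))^{2/3})}.$$

**Proof:** Fix $t\ge2$, and let $L(i,j)$ be the least size of a formula of type $(t^i,t^j)$. We have $L(0,0)=1$, and Lemmas 2 and 3 give

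$$L(i+p,j+q)\le t^{p+q}L(i,j), \tag{3}$$

$$L(i+1,j+1)\le 3t\,L(i,j)+t^cL(i,i). \tag{4}$$

We claim that for every integer $r\ge0$,

$$L(i,i)\le4^i\,t^{\,i+cr}\qquad\text{for }0\le i\le r^2. \tag{5}$$

This is clear for $r=0$. Let $r\ge1$ and assume (5) for $r-1$. We first show by induction on $i$ that

$$L(i,i+cr)\le4^i\,t^{\,i+cr}\qquad\text{for }0\le i\le(r-1)^2. \tag{6}$$

The case $i=0$ follows from (3). For the inductive step, (4) gives

$$L(i+1,i+1+cr)\le 3t\cdot4^it^{\,i+cr}+t^c\cdot4^it^{\,i+c(r-1)}\le4^{i+1}t^{\,i+1+cr}.$$

Now let $i\le r^2$. If $i\le cr$, then $L(i,i)\le t^{2i}\le t^{\,i+cr}$ by (3). Otherwise $0<i-cr\le(r-1)^2$, since $c\ge2$. Then (3) and (6) give

$$L(i,i)\le t^{cr}L(i-cr,i)\le t^{cr}\,4^it^i.$$

This proves (5).

Given $k\ge2$, take $r=\lceil(\log k)^{1/3}\rceil$, $t=2^r$ and $i=r^2$. Then $t^i=2^{r^3}\ge k$ and $r^3\le\log k+3r^2$. By (5) there is a formula $F_k$ of type $(k,k)$ and size at most

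$$2^{r^3+(c+2)r^2}\le k\cdot2^{(c+5)r^2}.$$

For general $a,b$, let $k=\min(a,b)$ and apply Lemma 2 to $\lceil\max(a,b)/k\rceil$ copies of $F_k$. Each inequality above was obtained from an explicit operation on formulae. ∎

A formula of type $(a,b)$ mentions at least $\max(a,b)$ variables, so the exponent 1 is optimal.

From now on, $\sigma=2^{\Theta((\log n)^{2/3})}$ denotes an integer, at least 3, such that $|F_k|\le k\sigma$ for all $2\le k\le n$. We regard $F_k$ as a function of exactly $N=k\sigma$ variables.

The theorem has a consequence for monotone formulae as well. A *decision list of width $w$* is a sequence of conjunctions of at most $w$ literals, ending with the empty conjunction, each labelled with a value. It outputs the label of the first conjunction satisfied.

**Corollary 1** *There are monotone read-once formulae of arbitrarily large size $L$ that require decision lists of width $L^{1-o(1)}$.*

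**Proof:** Replace each leaf of $F_k$ by a new variable. Substituting the literals back turns a decision list for this read-once formula into one for $F_k$. The first satisfiable conjunction of that list is a certificate for $F_k$. By (E) it has at least $k$ literals. ∎

## 4 Coalitions of Just Over Half the Variables

The formula $F_k$ tolerates only a $1/\sigma$ fraction of its variables. We now raise this fraction to nearly $1/2$ by replacing each variable with the OR of two small majorities. One majority is over a sample of all the inputs and preserves (T1). The other is over a private block, through which a coalition can set the variable as it wishes.

**Theorem 2** *Let $n\ge2$ and $0<\epsilon<1/2$. There is a formula on $n$ variables, of size $n(\sigma/\epsilon)^{O(1)}$, that accepts every input with at most $(1/2-\epsilon)n$ zeros and has a 0-certificate avoiding any given set of at most $(1/2-\epsilon)n$ variables.*

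**Proof:** Let $\beta$ be the least odd integer that is at least $2\sigma/\epsilon^2$, and let $h=\lfloor\epsilon n/(4\sigma\beta)\rfloor$. If $h=0$ then $n\le(\sigma/\epsilon)^{O(1)}$, and a formula for majority will do. Otherwise put

$$k=2h,\qquad N=k\sigma,\qquad T=\lceil n/N\rceil,$$

and let $w$ be the least odd integer that is at least $4n/(\epsilon^2h)$. Then $N\beta\le\epsilon n/2$ and $TN\le2n$. Both $\beta$ and $w$ are $(\sigma/\epsilon)^{O(1)}$.

Say that a set *captures* a list of indices if it contains more than half of its entries. We need two objects.

1. Lists $W_1,\dots,W_N$, each of $w$ indices from $[n]$, such that no set of size at most $(1-\epsilon)n/2$ captures $h$ of them.
2. For each $\tau\le T$, pairwise disjoint blocks $S^\tau_1,\dots,S^\tau_N\subseteq[n]$ of size $\beta$. For every set $I$ of size at most $(1/2-\epsilon)n$ there must be a $\tau$ such that $I$ captures fewer than $h$ of the blocks $S^\tau_i$.

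For the first, choose all entries independently and uniformly. By (1), a given set captures $h$ given lists with probability at most $e^{-\epsilon^2hw/2}\le e^{-2n}$. There are at most $2^n2^N\le4^n$ choices of the set and the lists, so suitable lists exist.

For the second, choose the $T$ families independently and uniformly. The union of $h$ given blocks of one family is a uniform set of size $h\beta$. By (1), a given $I$ captures all of them with probability at most $e^{-2\epsilon^2h\beta}\le e^{-2N}$. So one family fails for $I$ with probability at most $2^Ne^{-2N}\le e^{-N}$, and all $T$ fail with probability at most $e^{-n}$. There are at most $2^n$ sets $I$, so suitable families exist.

Define

$$y^\tau_i=\mathrm{Maj}(x|_{W_i})\vee\mathrm{Maj}(x|_{S^\tau_i}),\qquad G(x)=\bigwedge_{\tau=1}^TF_k(y^\tau_1,\dots,y^\tau_N).$$

The size of $G$ is at most $TN(w+\beta)^{O(1)}$, as required.

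Suppose $x$ has at most $(1/2-\epsilon)n$ zeros. Its zeros capture fewer than $h$ lists, so each vector $y^\tau$ has fewer than $k$ zeros. Hence $G(x)=1$.

Now let $|I|\le(1/2-\epsilon)n$, and choose $\tau$ as in item 2. The set $U=I\cup\bigcup_iS^\tau_i$ has size at most $(1-\epsilon)n/2$. Call an index $i$ *bad* if $I$ captures $S^\tau_i$ or $U$ captures $W_i$, and *good* otherwise. Fewer than $2h=k$ indices are bad. By (T0) there are values $v_i$, one for each good $i$, that force $F_k=0$.

For each good $i$, set the variables of $S^\tau_i\setminus I$ to $v_i$. Set all other variables outside $I$ to 0. However $I$ is set, all ones of the input lie in $U$. Thus for good $i$ we have $\mathrm{Maj}(x|_{W_i})=0$ and $\mathrm{Maj}(x|_{S^\tau_i})=v_i$. So $y_i^\tau=v_i$ for all good $i$, and $G=0$. ∎

**Corollary 2** *There are formulae on $n$ variables, of size $n\cdot2^{O((\log n)^{2/3})}$, that satisfy (B)–(E) with $k=(1/2-o(1))n$. In particular they have algebraic immunity $(1/2-o(1))n$ over every field.*

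**Proof:** Take $\epsilon=1/\sigma$ in Theorem 2 and apply Lemma 1. ∎

The constant $1/2$ is optimal in (B) and (C), since algebraic immunity never exceeds $\lceil n/2\rceil$ [8]. A monotone formula with the same properties needs $(1/4-o(1))n^2$ leaves.

## 5 The Formula Size of Dispersers

A function is a *bit-fixing disperser for dimension $d$* if it is non-constant on every subcube of dimension at least $d$. It is an *affine disperser for dimension $d$* if the same holds for affine subspaces of $\mathbb F_2^n$. These are conditions (E) and (D), which can be met far beyond $k=n/2$.

### 5.1 Bit-Fixing Dispersers

The lower bound below is a standard use of shrinkage; see [14] for related uses of bit-fixing sources. The new part is that it is essentially tight for every $d$.

**Theorem 3** *For $1\le d\le n/2$, the least size of a formula computing a bit-fixing disperser for dimension $d$ is at least $\Omega(n^2/d)$ and at most $(n^2/d)\cdot2^{O((\log n)^{2/3})}$.*

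**Proof:** For the lower bound, apply a random restriction with $p=2d/n$ to a disperser of size $L$. If $m$ variables stay free, the restricted function must depend on at least $m-d$ of them. Its expected formula size is therefore at least $d$. Shrinkage gives $p^2L+p\sqrt L=\Omega(d)$, so $p^2L=\Omega(d)$ and $L=\Omega(n^2/d)$.

For the upper bound, let $k=\lfloor d/(2\sigma)\rfloor$. If $k<8\ln n$ then $d=O(\sigma\log n)$, and the parity of all $n$ variables is small enough. Otherwise let $N=k\sigma\le d/2$ and $p=(4\ln n)/k\le1/2$. Choose an $N\times n$ matrix $M$ over $\mathbb F_2$ whose entries are independently 1 with probability $p$.

Fix $d$ columns and expose the rows of this submatrix in order. On the span of the earlier rows, at least $d/2$ coordinates are determined by the others. So the next row lies in that span with probability at most $(1-p)^{d/2}$. The probability that this happens for $k$ or more rows is at most

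$$2^Ne^{-pkd/2}\le2^{d/2}n^{-2d}.$$

There are at most $n^d$ choices of columns. Also $pn\ge16\ln n$, so by (2) some row has more than $2pn$ ones with probability at most $n^{-4}$. Hence there is a matrix $M$ in which every $d$ columns have rank greater than $N-k$ and every row has at most $2pn$ ones.

This matrix maps each subcube of dimension $d$ onto an affine subspace of codimension less than $k$. By Lemma 1, $F_k(Mx)$ is a disperser for dimension $d$. Its size is

$$N\cdot O((pn)^2)=O\big(\sigma^2\log^2n\cdot n^2/d\big). \qquad ∎$$

### 5.2 Affine Dispersers

One matrix cannot handle all affine subspaces, since a subspace may lie in its kernel. We use a small family of sparse matrices instead. The next lemma is the linear condenser of Li and Zhong [15], applied to the dimension expanders that Dvir and Shpilka [9] derive from monotone expanders. We include a proof because we need the maps to be sparse.

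**Lemma 4** *For every $\Delta\ge2$ there are integers $K,T\le\Delta^{O(1)}$, with $K$ a power of 2, such that the following holds for every power of 2, $n\ge K$. There are $T$ linear maps from $\mathbb F_2^n$ to $\mathbb F_2^{n'}$, where $n'=n/K$, in which each output is a sum of at most $K$ inputs. Every linear subspace of dimension at least $n/\Delta$ has an image of codimension at most $n'/\Delta^2$ under one of them.*

**Proof:** Add the identity and the inverse maps to a monotone expander on $[m]$. Call the resulting maps $\psi_1,\dots,\psi_D$, and write $\Gamma(S)=\bigcup_i\psi_i(S)$. With $\alpha=\alpha_0/(1+\alpha_0)$, every $S$ satisfies

$$|\Gamma(S)|\ge|S|+\alpha\min(|S|,m-|S|).$$

For $|S|>m/2$ this follows by applying expansion to $[m]\setminus\Gamma(S)$, whose neighbours all lie outside $S$.

Let $\Psi_i$ be the linear map that moves coordinate $j$ to position $\psi_i(j)$ and discards coordinates outside the domain of $\psi_i$. For a subspace $B\subseteq\mathbb F_2^m$, let $S$ be the set of last nonzero positions of its nonzero vectors, so that $|S|=\dim B$. Since the maps are increasing, every element of $\Gamma(S)$ is the last nonzero position of a vector in some $\Psi_iB$. Thus

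$$\dim\sum_i\Psi_iB\ge\dim B+\alpha\min(\dim B,m-\dim B). \tag{7}$$

Let $V\subseteq\mathbb F_2^m\times\mathbb F_2^m$ have dimension $2\rho m$. Put $\mu=\min(\rho,1-\rho)$ and $\lambda=\alpha/(2D+3)$. We claim that one of the $D+2$ maps

$$(x,x')\mapsto x,\qquad(x,x')\mapsto x',\qquad(x,x')\mapsto x+\Psi_ix'$$

sends $V$ onto a space of dimension at least $(\rho+\lambda\mu)m$.

This is clear if $\mu=0$. Otherwise suppose it fails, and let $A=\{x:(x,0)\in V\}$ and $B=\{x':(0,x')\in V\}$. Each is isomorphic to the kernel of one projection of $V$ and lies in the image of the other. So both dimensions differ from $\rho m$ by less than $\lambda\mu m$. The image of $V$ under $x+\Psi_ix'$ contains $A+\Psi_iB$, so $\dim(A+\Psi_iB)-\dim A<2\lambda\mu m$. Summing over $i$,

$$\dim\Big(A+\sum_i\Psi_iB\Big)<\big(\rho+(2D+1)\lambda\mu\big)m.$$

By (7) the left side is at least $(\rho-\lambda\mu+\alpha(1-\lambda)\mu)m$. This contradicts the choice of $\lambda$ and proves the claim.

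Now compose $s=O(\log\Delta)$ such steps in all possible ways. Along some branch the relative dimension grows by a factor of at least $1+\lambda$ per step until it reaches $1/2$. After that its distance from 1 is multiplied by at most $1-\lambda$ per step. Each step halves the length and at most doubles the number of inputs in an output. Take $K=2^s$ and $T=(D+2)^s$. ∎

We will take the AND of one copy of $F_k$ for each map. To reach the value 0 it is enough to control the copy belonging to a good map. To reach the value 1 we must satisfy all copies at once, and for this we add local cubic polynomials to their inputs. Products of four linear forms keep the cubics from interfering with the good copy. The idea of letting a term of higher degree dominate goes back at least to Bourgain's affine extractors [5].

**Theorem 4** *For every sufficiently small constant $\gamma>0$ and all large $n$, the least size of a formula computing an affine disperser for dimension $n^{1-\gamma}$ is $n^{1+\Theta(\gamma)}$.*

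**Proof:** The lower bound follows from Theorem 3. For the upper bound we may assume that $n$ is a power of 2. The general case follows by rounding $n$ up, doubling $\gamma$, and setting the extra variables to 0.

Let $\Delta=n^\gamma$, and call a quantity *small* if it is at most $\Delta^{O(1)}$, with an absolute constant in the exponent. Take the maps of Lemma 4 and put

$$R=2\log n,\qquad k=\Big\lfloor\frac{n'}{4R\sigma}\Big\rfloor,\qquad N=k\sigma,\qquad w=\Big\lceil\frac{\Delta^3n}{k}\Big\rceil,\qquad\kappa=\Big\lfloor\frac w{4\Delta}\Big\rfloor.$$

For large $n$ we have $k>n'/\Delta^2$, so $w$ is small. Both $\kappa^2/w$ and $\kappa/R$ tend to infinity. Since $4RN\le n'$, we can name distinct outputs of the $\tau$-th map $\ell^\tau_{i,j,e}$, for $i\le N$, $j\le R$ and $e\le4$.

We again need two objects.

1. Sets $W_1,\dots,W_N\subseteq[n]$ of size $w$ such that, for every $C\subseteq[n]$ with $|C|\ge n/\Delta$, fewer than $k$ of them have $|W_i\cap C|<2\kappa$.
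2. Polynomials $E_1,\dots,E_R$ of degree at most 3 on $\mathbb F_2^w$ such that, on every affine subspace of dimension at least $\kappa$, each value of $(E_1,\dots,E_R)$ has probability at most $2/n^2$.

By (2), independent uniform sets fail the first requirement with probability at most $4^ne^{-kw/(8\Delta)}<1$.

For the second, choose the polynomials independently and uniformly. A nonzero linear combination of them, restricted to a fixed affine subspace of dimension $\kappa$, is a uniform polynomial of degree at most 3 there. The probability that some such restriction has bias above $2^{-c_1\kappa}$ is at most

$$2^{R+(\kappa+1)w-c_2\kappa^3}<1.$$

If none does, Fourier inversion bounds the probability of each value by $2^{-R}+2^{-c_1\kappa}\le2/n^2$. A larger affine subspace is a disjoint union of affine subspaces of dimension $\kappa$, so the same bound holds on it.

With addition over $\mathbb F_2$, define

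$$u^\tau_{i,j}=\prod_{e=1}^4\ell^\tau_{i,j,e}(x)+E_j(x|_{W_i}),\qquad y^\tau_i=\bigvee_{j=1}^Ru^\tau_{i,j},\qquad G(x)=\bigwedge_{\tau=1}^TF_k(y^\tau).$$

Each $y^\tau_i$ has a formula of size $R(Kw)^{O(1)}$, which is small. So $|G|\le n^{1+O(\gamma)}$. Let $V$ be an affine subspace of dimension at least $n/\Delta$.

*$G$ takes the value 1 on $V$.* Choose a set $C$ of $\dim V$ coordinates onto which $V$ projects bijectively. For all but fewer than $k$ indices $i$ we have $|W_i\cap C|\ge2\kappa$. For these $i$, the projection of $V$ onto $W_i$ has dimension at least $2\kappa$.

Fix such an $i$ and any $\tau$. Take $x$ uniform in $V$ and condition on the values of the $4R$ forms $\ell^\tau_{i,j,e}$. Then $x|_{W_i}$ is uniform on an affine subspace of dimension at least $2\kappa-4R\ge\kappa$. The event $y^\tau_i=0$ requires $(E_1,\dots,E_R)$ to take one particular value, so it has probability at most $2/n^2$.

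Since $2TN/n^2<1$, some $x\in V$ avoids all these events. At this point every $y^\tau$ has fewer than $k$ zeros, and $G(x)=1$ by (T1).

*$G$ takes the value 0 on $V$.* By Lemma 4, some map $\tau$ has rank greater than $n'-k$ on the linear part of $V$. Deleting fewer than $k$ of its outputs therefore leaves forms that are independent there. So there is a set $I\subseteq[N]$, with $|I|<k$, such that the $m=4R(N-|I|)$ forms $\ell^\tau_{i,j,e}$ with $i\notin I$ are independent. Choose an affine subspace $V'\subseteq V$ of dimension $m$ on which these forms are coordinates.

By (T0) there are values $v_i$, for $i\notin I$, that force $F_k=0$. On $V'$ consider the polynomial

$$\prod_{i\notin I}\ \prod_{j=1}^R\big(u^\tau_{i,j}+v_i+1\big).$$

One term of its expansion is the product of all $m$ coordinates. Every other term has degree less than $m$, because each $E_j$ has degree at most 3. So the polynomial is nonzero at some point of $V'$. At that point $u^\tau_{i,j}=v_i$ for all $i\notin I$ and all $j$. Hence $y^\tau_i=v_i$ for all $i\notin I$, and $G=0$. ∎

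## 6 Conclusions and Open Problems

For monotone formulae, conditions (A)–(E) are a single property and cost $k^2$ leaves. With negations, four of them cost only $k^{1+o(1)}$, even together with half of the fifth.

The main question left open is the cost of (A). In Lemma 3 the tournament is chosen after the set $I$ is known. On an input with few ones the order is reversed, and the ones can be placed at a vertex that is already strong. We do not know whether negations give subquadratic formulae for approximate majority, or smaller hypotheses in Kannan's model.

We also do not know the true order of the factor $2^{O((\log k)^{2/3})}$ in Theorem 1, or whether affine dispersers can match the bound $n^{2+o(1)}/d$ of Theorem 3.
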